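# Tight Nash Regret Bounds for Noiseless Linear Bandits on Convex Arm Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash regret compares the optimal reward $\mu^*$ of a bandit instance with the geometric mean of the expected rewards of $T$ rounds. Known Nash regret algorithms for linear bandits in dimension $d$ begin with an exploration phase whose rounds are guaranteed only a fraction of order $1/d$ of the optimum. We determine how far the cost of exploration can be reduced when rewards are non-negative and noiseless and the arm set is convex.

Write the Nash regret as $\mu^*(1-e^{-\Lambda/T})$. For $T\ge d$, the minimax value of $\Lambda$ is $(\frac12+o(1))\,d\log d$ for deterministic algorithms, $\Theta(d\log\log d)$ for randomized algorithms that learn only from a design fixed in advance, and $\Theta(d)$ for unrestricted randomized algorithms. Average regret does not distinguish these classes: it is $\Theta(\mu^*d/T)$ for all three. Our optimal algorithm gives round $t$ an $\Omega(\min\{t/d,1\})$ fraction of the optimum in expectation. We do not claim that it is computationally efficient.

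## 1 Introduction

In a linear bandit, each arm is a vector in $\mathbb R^d$ and its mean reward is an unknown linear function of that vector. When each round serves a different agent, a large total reward can conceal the poor treatment of some agents. Nash regret [BKMS23] addresses this by measuring performance through the geometric mean of the agents' expected rewards, that is, their Nash social welfare.

Sawarni, Pal and Barman [SPB23] brought this objective to linear bandits with non-negative, $\nu$-sub-Poisson rewards. They gave Nash regret bounds of $\tilde O(\sqrt{d\nu/T})$ for finitely many arms and $\tilde O(d^{5/4}\sqrt{\nu/T})$ in general. Sarkar, Pandey and Ray Chowdhury [SPR26] then obtained $O(\sigma d\log T/\sqrt T)$ for $\sigma$-sub-Gaussian noise.

These bounds are derived for long horizons, and they vanish with the noise. They therefore omit a cost that exact observations do not remove: the parameter takes $d$ rounds to determine, and the agents in those rounds must be served too. Both papers protect the early agents with a lottery centered at the John ellipsoid. This guarantees a $\frac1{2(d+1)}$ fraction of the optimum, so their analyses charge each exploration round about $\log d$ times what average regret would.

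For $d$ linearly independent arms, this factor is easy to avoid. The best of $t$ randomly chosen arms earns a $t/d$ fraction of the optimum in expectation. In a general linear bandit, however, every arm pulled so far may be far worse than the optimum. We ask whether fewer than $d$ observations always lead to a good arm, and which algorithms can find one.

### 1.1 Our Contributions and Techniques

Let $\rho_t$ be the fraction of the optimum that round $t$ receives in expectation, and let $\Lambda_T=\sum_{t\le T}\log(1/\rho_t)$. Pulling a barycentric spanner in random order gives $\Lambda_T\le d\log d$. For noiseless, non-negative rewards and convex arm sets, we obtain the following minimax values.

| Algorithms | $\Lambda_T$ for $T\ge d$ | Nash welfare over optimum at $T=d$ |
|---|---|---|
| Deterministic | $(\frac12+o(1))\,d\log d$ | $d^{-1/2+o(1)}$ |
| Randomized, fixed design | $\Theta(d\log\log d)$ | $(\log d)^{-\Theta(1)}$ |
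| Randomized, adaptive | $\Theta(d)$ | $\Theta(1)$ |

Thus the logarithm can be removed, but only by using both randomization and adaptive exploration. A fixed design, such as the one in the first part of the algorithm of [SPB23], does not suffice even if the current estimate is exploited between its pulls. The second row also holds for finite arm sets of at most $d^2$ arms.

Our two main lower bounds use a random polytope. For every set of measurements that leaves enough dimensions unobserved, the reward of almost any vertex can be raised without changing the measurements. This defeats deterministic algorithms. Against randomized fixed designs, we also hide the raised vertex under a random linear function with doubly exponential tails. Such a function masks a spike of height $(\log d)^{1/7}$, although its own values are only $O(\log\log d)$.

The adaptive algorithm places the posterior in Lewis position and asks for the sign of a random linear functional. Each such comparison adds $\Omega(1/d)$ to the guarantee of posterior sampling, whatever the prior and the scale of the rewards.

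### 1.2 Other Related Work

Minimax rates for related welfare objectives in multi-armed bandits are studied in [SDR26]. The advantage of adaptive measurements is known in sparse recovery [HCN11, IPW11] and in noisy best-arm identification [MXJ26]. Our fixed-design bound builds on the observation from sparse recovery that a spike below $\sqrt{\log d}$ cannot be located non-adaptively. Here the mask is part of the reward function, so it must be too flat to be worth exploiting.

Nearly orthogonal arms are standard hard instances [LSW20], and union bounds over operators for random polytopes go back to Gluskin [Glu81]. Our algorithm uses the position of Lewis [Lew78] and the linearization of random signs due to Rietz [Rie74]. Related changes of coordinates appear in point location [HKLM20], and the use of low rank to analyze posterior sampling goes back to [RVR16].

## 2 Problem Formulation and Preliminaries

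Logarithms are natural and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume that $d$ exceeds a large absolute constant.

The algorithm is given a compact set $\mathcal X$ that spans $\mathbb R^d$. The unknown parameter $\theta^*$ is a nonzero element of
$$\mathcal C=\{\theta:\langle x,\theta\rangle\ge0\text{ for all }x\in\mathcal X\}.$$
Write $\|\theta\|=\max_{x\in\mathcal X}|\langle x,\theta\rangle|$ and $\mu^*=\|\theta^*\|$. If $X_t$ is the arm pulled in round $t$, the *share* of that round is $\rho_t=\mathbb E\langle X_t,\theta^*\rangle/\mu^*$. The Nash regret is
$$\mathrm{NR}_T=\mu^*-\Big(\prod_{t=1}^T\mathbb E\langle X_t,\theta^*\rangle\Big)^{1/T}=\mu^*\big(1-e^{-\Lambda_T/T}\big).$$
It is therefore $\Theta(\mu^*\Lambda_T/T)$ whenever $\Lambda_T\le T$.

### 2.1 Noiseless Rewards and Fixed Designs

Pulling $x$ reveals $\langle x,\theta^*\rangle$ exactly. A non-negative constant is $\nu$-sub-Poisson for every $\nu>0$, since $\lambda\le(e^{\nu\lambda}-1)/\nu$. Hence our lower bounds apply to the model of [SPB23] for every $\nu$.

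An algorithm has a *fixed design* if its random seed determines a set of exploration rounds and their arms. In every other round, its arm may depend only on the seed and on the rewards of earlier exploration rounds.

### 2.2 Spanners

**Lemma 1** ([AK08, BMV23]).

(a) There is a basis $b_1,\dots,b_d\in\mathcal X$ with $\sum_j\langle b_j,\theta\rangle\ge\|\theta\|$ for all $\theta\in\mathcal C$.

(b) There are $x_1,\dots,x_{2d}\in\mathcal X$ such that $V=\sum_jx_jx_j^\top$ satisfies $z^\top V^{-1}z\le1$ for all $z\in\mathcal X$.

*Proof.* For (a), maximize $|\det(b_1,\dots,b_d)|$. By Cramer's rule, every arm has coefficients in $[-1,1]$ in this basis.

For (b), maximize $\det V$. Some $j$ has $x_j^\top V^{-1}x_j\le\frac12$. Replacing $x_j$ by $z$ multiplies $\det V$ by at least $\frac12(1+z^\top V^{-1}z)$, which must be at most $1$. ∎

### 2.3 Isotropic Position

A convex body $K\subset\mathbb R^n$ is isotropic if its uniform distribution has mean zero and identity covariance. Let $K^\circ$ be its polar and $\mathcal B$ the unit ball. For a standard Gaussian vector $g$, write $w(K)=\mathbb E\max_{y\in K}\langle y,g\rangle$.

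**Lemma 2.** Let $K\subset\mathbb R^n$ be isotropic, with $n\ge2$.

(a) [KLS95] $\mathcal B\subseteq K\subseteq(n+1)\mathcal B$.

(b) [Mil15; BK25, Corollary 1.7] $w(K)\le Cn\log^2n$ and $w(K^\circ)\le C\log n$.

(c) [Ver18, Section 9.4] For a $t\times n$ standard Gaussian matrix $G$,
$$\mathbb E\sup\{|v|:v\in K^\circ-K^\circ,\ Gv=0\}\le Cw(K^\circ)/\sqrt t.$$

## 3 Lower Bounds

Throughout this section, $m=d-1$. Subsection 3.1 constructs the arms, and Subsections 3.2 and 3.3 treat the two restricted classes. Subsection 3.4 records the elementary bound for all algorithms.

### 3.1 A Hard Set of Arms

Fix unit vectors $v_1,\dots,v_N\in\mathbb R^m$ and $\tau>0$. For an orthogonal projection $P$, call an index $j$ *$P$-good* if
$$\Big|\langle v_j,Pv_j\rangle-\frac{\operatorname{tr}P}m\Big|\le\tau\qquad\text{and}\qquad|\langle v_i,Pv_j\rangle|\le\tau\quad\text{for all }i\ne j.$$

**Lemma 3.** If $N\ge2m$ and $C\sqrt{\log N/m}\le\tau\le1$, there are unit vectors $v_1,\dots,v_N$ in general position such that:

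(a) $|\langle v_i,v_j\rangle|\le\tau$ for $i\ne j$;

(b) $\sum_i\langle v_i,y\rangle^2\le C(N/m)|y|^2$ for all $y$;

(c) for every orthogonal projection $P$, all but $Cm\tau^{-2}\log(5/\tau)$ indices are $P$-good.

The proof appears in Appendix A. We use the arms $\mathcal Y=\{(1,v_i):i\le N\}\subset\mathbb R^d$ and their convex hull.

### 3.2 Deterministic Algorithms

**Theorem 1.** There is a polytope $\mathcal X\subset\mathbb R^d$ on which every deterministic algorithm has a noiseless instance with
$$\Lambda_T\ge\tfrac12d\log d-Cd\log\log d,$$
provided $T\ge d$.

*Proof.* Apply Lemma 3 with $N=m^3$ and $\tau=C\sqrt{\log N/m}$, and let $\mathcal X=\operatorname{conv}\mathcal Y$. For each $P$, only $O(m^2)$ indices fail to be good.

Run the algorithm for $t=d-\lceil d/\log d\rceil$ rounds, answering $1$ every time. Let its arms be $(1,y_1),\dots,(1,y_t)$, and let $P$ project onto $\{y_1,\dots,y_t\}^\perp$. Then $p=\operatorname{tr}P/m\ge1/(2\log d)$. Choose a $P$-good index $j$ and set
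$$\theta^*=\big(1,\ Pv_j/(2\tau)\big).$$
Every vertex other than $j$ has reward at least $\frac12$. Vertex $j$ has reward at least $1+(p-\tau)/(2\tau)\ge p/(2\tau)$. Hence $\theta^*\in\mathcal C$ and $\mu^*\ge c\sqrt d/\log^{3/2}d$.

All $t$ pulled arms have reward $1$, so the run above is the run on $\theta^*$. Therefore $\Lambda_T\ge t\log\mu^*$, which gives the bound. ∎

### 3.3 Fixed Designs

A randomized design is unknown when $\theta^*$ is chosen, so we need one prior that works against all designs. Let $\zeta\in\mathbb R^m$ have density proportional to $e^{-U}$, where
$$U(y)=\sum_{i=1}^N\cosh\langle v_i,y\rangle.$$
The next lemma says that $\zeta$ is flat on the arms and yet conceals every short, flat shift.

**Lemma 4.** For every $i$ and $B>0$, we have $\Pr\{|\langle v_i,\zeta\rangle|>B\}\le Ce^{-\cosh(B)/2}$. Moreover, if $|\langle v_i,y\rangle|\le1$ for all $i$, then
$$\mathrm{KL}(\zeta+y\,\|\,\zeta)\le C(N/m)|y|^2.$$

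*Proof.* The density of $s_i=\langle v_i,\zeta\rangle$ is proportional to $e^{-\cosh s}h(s)$, where $h$ is a marginal of the product of the other $N-1$ factors. By Prékopa's theorem, $h$ is log-concave. It is also even, hence non-increasing in $|s|$. Thus $|s_i|$ is stochastically dominated by $|Z|$, where $Z$ has density proportional to $e^{-\cosh s}$. This gives the tail bound and $\mathbb E\cosh s_i\le C$.

Since $\mathbb E\sinh s_i=0$,
$$\mathrm{KL}(\zeta+y\,\|\,\zeta)=\mathbb E[U(\zeta+y)-U(\zeta)]=\sum_i\mathbb E[\cosh s_i]\,\big(\cosh\langle v_i,y\rangle-1\big).$$
Now use $\cosh a-1\le a^2$ for $|a|\le1$, followed by Lemma 3(b). ∎

**Theorem 2.** There is a set $\mathcal Y\subset\mathbb R^d$ of at most $d\log d$ arms with the following property. On both $\mathcal Y$ and $\operatorname{conv}\mathcal Y$, every fixed-design algorithm with $T\ge d/2$ has a noiseless instance whose first $\lfloor d/2\rfloor$ shares average at most $(\log d)^{-1/8}$. On that instance,
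$$\Lambda_T\ge\tfrac18\lfloor d/2\rfloor\log\log d.$$

*Proof.* Set
$$H=(\log m)^{1/7},\qquad\tau=\frac1{4H},\qquad N=m\lceil H^4\rceil,\qquad B=2\log\log m,$$
and apply Lemma 3. For every $P$, the fraction of indices that are not $P$-good is at most $CH^{-2}\log H\le1/H$.

*The prior.* Draw $J$ uniformly from $\{1,\dots,N\}$, independently of $\zeta$, and put
$$\theta=(B+1,\ \zeta+Hv_J).$$
By Lemma 4, the event $E=\{\max_i|\langle v_i,\zeta\rangle|\le B\}$ has probability at least $\frac12$. On $E$, vertex $J$ has reward at least $H$, and every other vertex has reward in $[\frac34,2B+2]$. Hence $\theta\in\mathcal C$, and an arm $x=\sum_i\lambda_i(1,v_i)$ of the convex hull satisfies
$$\langle x,\theta\rangle/\|\theta\|\le\lambda_J+(2B+2)/H.\tag{1}$$
We condition on $E$ only at the end. Until then, extend the algorithm arbitrarily to observations that no valid instance produces.

*The observations.* Fix the seed and a round $t\le d/2$. The arm $X_t$ is a function of the rewards of at most $m/2$ fixed arms $(1,y_s)$. Let $P$ project onto the orthogonal complement of the $y_s$, so that $\operatorname{tr}P/m\ge\frac12$. For a $P$-good $j$ we have $\langle v_j,Pv_j\rangle\ge\frac13$. Define
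$$z_j=H\Big(v_j-\frac{Pv_j}{\langle v_j,Pv_j\rangle}\Big).$$
Then $|z_j|\le3H$ and $\langle v_j,z_j\rangle=0$. For $i\ne j$, we have $|\langle v_i,z_j\rangle|\le4H\tau=1$.

Moreover, $\langle y_s,z_j\rangle=\langle y_s,Hv_j\rangle$ for all $s$. Given $J=j$, the observations are therefore those of the parameter $(B+1,\zeta+z_j)$. By Lemma 4 and data processing, their divergence from the observations of $(B+1,\zeta)$ is at most $CH^6$.

*The guess.* Write $X_t=\sum_i\lambda_i(1,v_i)$ and draw an index $I$ from $\lambda$. At least $N/2$ indices are good, so Fano's inequality gives
$$\mathbb E\lambda_J=\Pr\{I=J\}\le\frac1H+\frac{CH^6+\log2}{\log(N/2)}\le\frac CH.$$
Average over the seed and condition on $E$. By (1), the prior mean of $\rho_t$ is at most $CB/H\le(\log d)^{-1/8}$ for each $t\le d/2$. Some $\theta$ in $E$ therefore satisfies the first claim. The second follows from the convexity of $-\log$. ∎

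### 3.4 Unrestricted Algorithms

The following bound is folklore.

**Lemma 5.** On $\mathcal X=\{1\}\times\mathcal B$, every algorithm with $T\ge d$ has a noiseless instance with $\Lambda_T\ge\sum_{t\le T}(1-\rho_t)\ge m/6$.

*Proof.* Let $\theta^*=(1,u)$ with $u$ uniform on the sphere, so that $\mu^*=2$. Each pull reveals at most one new orthonormal coordinate of $u$, and we may reveal exactly one. Let $P_k$ project onto the first $k$ revealed directions.

Given the past, $u-P_ku$ is uniform on a centered sphere in $\ker P_k$. By induction, $\mathbb E|P_ku|^2=k/m$. Round $k+1$ therefore has expected reward at most $1+\sqrt{k/m}$. Finally, $\sum_{k=0}^{m-1}\frac12(1-\sqrt{k/m})\ge m/6$. ∎

Pulling a basis and then the optimal arm is a deterministic, fixed-design algorithm with $\sum_t(1-\rho_t)\le d$. So the minimax average regret is $\Theta(\mu^*d/T)$ in all three classes.

## 4 Our Algorithm and Matching Upper Bounds

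A *comparison* is a query for the sign of $\langle u,\theta^*\rangle$, for any chosen $u\in\mathbb R^d$. Subsections 4.1 and 4.2 show that $t$ comparisons earn an $\Omega(t/d)$ share under any prior. Subsection 4.3 removes the prior and bounds the Nash regret.

Let $S=\{\theta\in\mathcal C:\|\theta\|=1\}$, and let $x(\theta)$ be a measurable choice of optimal arm. For $\theta,\theta'\in S$, put $M(\theta,\theta')=\langle x(\theta),\theta'\rangle$. Then $0\le M\le1$ and $M(\theta,\theta)=1$.

### 4.1 One Comparison via Lewis Position

**Lemma 6.** For every probability measure $Q$ on $S$, there are a random vector $u$ and a number $\kappa\ge1/d$ with the following property. If $s(\theta)=\operatorname{sign}\langle u,\theta\rangle$ and $\theta,\theta'\sim Q$ are independent of each other and of $u$, then
$$\mathbb E[M(\theta,\theta')s(\theta)s(\theta')]\ge\kappa/4,\qquad\mathbb E[s(\theta)s(\theta')]\le\kappa.$$

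*Proof.* Work in the span of the support of $Q$, of dimension $n\le d$. The function
$$A\mapsto\mathbb E|A\theta|-\tfrac1n\log|\det A|$$
is strictly convex and coercive on positive definite matrices, so it has a unique minimizer there. By polar decomposition, this $A$ also minimizes over all invertible matrices. Put $z=A\theta$ and $z'=A\theta'$. Differentiating along $(I+\epsilon D)A$ for arbitrary $D$ gives
$$\mathbb E\big[zz^\top/|z|\big]=I/n.\tag{2}$$
In particular $\mathbb E|z|=1$. By Jensen's inequality, $\kappa:=\frac1n\mathbb E|z|^{-1}\ge1/d$.

Let $\omega=\langle z,z'\rangle/(|z||z'|)$. We need three consequences of (2).

First, $\mathbb E[\omega\theta'\mid\theta]=\theta/(n|z|)$. Since $M$ is linear in $\theta'$ and $M(\theta,\theta)=1$, we get $\mathbb E[M\omega]=\kappa$.

Second, symmetry and the AM–GM inequality give
$$\mathbb E\omega^2\le\mathbb E\Big[\frac{\omega^2}2\Big(\frac{|z'|}{|z|}+\frac{|z|}{|z'|}\Big)\Big]=\mathbb E\Big[\omega^2\frac{|z'|}{|z|}\Big]=\kappa.$$

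Third, for every unit vector $v$, Cauchy–Schwarz gives
$$\Big(\mathbb E\frac{\langle v,z\rangle}{|z|}\Big)^2\le\mathbb E\frac{\langle v,z\rangle^2}{|z|}\cdot\mathbb E\frac1{|z|}=\kappa.$$
Hence $\mathbb E\omega=\big|\mathbb E[z/|z|]\big|^2\le\kappa$.

Take $u=Ag$ with $g$ standard Gaussian. Then $\mathbb E_g[s(\theta)s(\theta')]=\frac2\pi\arcsin\omega$, and $|\arcsin\omega-\omega|\le(\frac\pi2-1)\omega^2$. The first expectation in the lemma is thus at least $(\frac4\pi-1)\kappa\ge\kappa/4$. The second is at most $\kappa$. ∎

### 4.2 Accumulating the Gain

> **Algorithm 1: LewisCompare**
>
> **Input:** A prior $\Pi$ on $S$ and a budget $t\le d$.
>
> 1. Set $q_0\equiv1$. Throughout, write $L_k=\int q_k\,d\Pi$.
> 2. For $k=0,\dots,t-1$: if $L_k\ge3$, set $q_{k+1}=q_k$. Otherwise:
>    - Obtain $u$, $s$ and $\kappa$ from Lemma 6 with $Q=q_k\Pi/L_k$. Set $\epsilon=1/(2\sqrt{\kappa d})\le\frac12$.
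>    - Query $s(\theta^*)$, and draw $\xi\in\{-1,1\}$ with mean $\epsilon s(\theta^*)$.
>    - Set $q_{k+1}=(1+\epsilon\xi s)\,q_k$.
> 3. Draw $\theta\sim q_t\Pi/L_t$ and return $\hat x=x(\theta)$.

**Lemma 7.** If $\theta^*/\|\theta^*\|\sim\Pi$, then Algorithm 1 satisfies
$$\mathbb E\big[\langle\hat x,\theta^*\rangle/\|\theta^*\|\big]\ge\frac t{128d}.$$

*Proof.* Let $\mathbb E_0$ refer to the process in which every $\xi$ is an independent fair sign. Under a parameter $\theta$, the sequence of pairs $(u,\xi)$ has likelihood ratio $q_t(\theta)$ with respect to this process. Define
$$\Psi_k=\iint M(\theta,\theta')\,q_k(\theta)q_k(\theta')\,d\Pi(\theta)\,d\Pi(\theta')\ge0.$$
The expected share of $\hat x$ is then $\mathbb E_0[\Psi_t/L_t]$. The stopping rule ensures $L_t\le\frac92$, so this is at least $\frac29\mathbb E_0\Psi_t$.

Under $\mathbb E_0$, terms linear in $\xi$ have mean zero, so $L_k$ is a martingale with mean $1$. Since $\epsilon^2\kappa=1/(4d)$, Lemma 6 yields
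$$\mathbb E_0[\Psi_{k+1}-\Psi_k]\ge\frac{\mathbb E_0[L_k^2;\,L_k<3]}{16d},\qquad\mathbb E_0L_{k+1}^2\le\Big(1+\frac1{4d}\Big)\mathbb E_0L_k^2.$$
For $k\le d$, the second inequality gives $\mathbb E_0(L_k-1)^2\le e^{1/4}-1<\frac13$. As $L\le\frac34(L-1)^2$ for $L\ge3$, we get $\mathbb E_0[L_k;\,L_k<3]\ge\frac34$. Hence $\mathbb E_0[L_k^2;\,L_k<3]\ge\frac9{16}$.

Summing the first inequality gives $\mathbb E_0\Psi_t\ge9t/(256d)$, which proves the lemma. ∎

### 4.3 Main Results

**Lemma 8.** Let $\mathcal X$ be convex and $1\le t\le d$. There is a randomized procedure that makes at most $t+1$ noiseless pulls and, for every $\theta^*$, returns an arm of expected reward at least $\mu^*t/(200d)$.

*Proof.* First pull a point $x_0$ in the relative interior of $\mathcal X$. Its reward is positive. Every $u\in\mathbb R^d$ is a linear combination of $x_0$ and one other arm, so each further pull evaluates any chosen linear functional of
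$$\bar\theta=\theta^*/\langle x_0,\theta^*\rangle.$$
This vector lies in the compact set $\Theta=\{\theta\in\mathcal C:\langle x_0,\theta\rangle=1\}$, and $\|\bar\theta\|\ge1$.

We smooth the problem so that a finite minimax argument applies. Let $\delta=t/(2000d)$, and draw $\eta$ uniformly from $\{\eta\in\mathcal C:\|\eta\|\le\delta\}$, which is a convex body in the span of $\mathcal C$. Knowing $\eta$, we can answer comparisons about $\tilde\theta=\bar\theta+\eta$ for a subroutine that does not see $\eta$. Since $\|\tilde\theta\|\ge\|\bar\theta\|\ge1$, every arm satisfies
$$\frac{\langle x,\bar\theta\rangle}{\|\bar\theta\|}\ge\frac{\langle x,\tilde\theta\rangle}{\|\tilde\theta\|}-\delta.\tag{3}$$

Translation is continuous in $L^1$. So there is a finite $\Theta_0\subset\Theta$ such that, for each $\bar\theta$, the law of $\tilde\theta$ is within total variation $\delta$ of the law of $\theta_0+\eta$ for some $\theta_0\in\Theta_0$.

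Associate with each randomized $t$-comparison subroutine the vector of its expected shares on $\theta_0+\eta$, for $\theta_0\in\Theta_0$. These vectors form a convex set. By Lemma 7, for every probability distribution on $\Theta_0$, one of them has average at least $t/(128d)$. By the separating hyperplane theorem, one of them has all coordinates at least $t/(128d)-\delta$.

Run that subroutine. By (3), its expected share on $\theta^*$ is at least $t/(128d)-3\delta\ge t/(200d)$. ∎

**Lemma 9.** Let $0<\gamma\le1$. Suppose that for every $1\le t\le d$, some procedure makes at most $3t$ noiseless pulls and returns an arm of expected reward at least $\gamma(t/d)^2\mu^*$. Then some algorithm has $\Lambda_T\le Cd\log(2/\gamma)$ for all $T$. It has a fixed design if the procedures choose their pulls in advance.

*Proof.* Draw $a_{-1}$ uniformly from the basis of Lemma 1(a), so that its expected share is at least $1/d$. Let $\ell=\lfloor\log_2d\rfloor$.

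In phase $j=0,\dots,\ell$, run the procedure for $t=2^j$, padded to exactly $3t$ pulls, and call its output $a_j$. Pair each of these pulls with a pull of $a_{j-1}$, and order each pair by a fair coin. Every round of the phase then receives at least half the expected share of $a_{j-1}$.

Next pull the basis, pairing each pull with $a_\ell$ in the same way. This determines $\theta^*$, and all later rounds pull an optimal arm. Thus
$$\Lambda_T\le6\log(2d)+\sum_{j=1}^\ell6\cdot2^j\log\frac{2d^2}{\gamma4^{j-1}}+2d\log\frac8\gamma\le Cd\log\frac2\gamma.\qquad∎$$

**Theorem 3.** For every convex arm set with noiseless, non-negative rewards, there is a randomized algorithm such that, for all $\theta^*$, $t$ and $T$,
$$\rho_t\ge c\min\{t/d,1\},\qquad\Lambda_T\le Cd,\qquad\mathrm{NR}_T\le C\mu^*d/T.$$
The algorithm needs to know neither $\mu^*$ nor $T$.

*Proof.* Apply Lemma 9 to Lemma 8, with $\gamma=1/200$. A round of phase $j$ has index at most $12\cdot2^j$ and share at least $2^j/(800d)$. Every round after phase $\ell$ has share at least $1/800$. ∎

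Theorem 3 matches Lemma 5. The next theorem, proved in Appendix B, matches Theorems 1 and 2.

**Theorem 4.** With noiseless, non-negative rewards, the following are achievable for all $T$.

(a) For convex $\mathcal X$, a deterministic algorithm with $\Lambda_T\le\frac12d\log d+Cd\log\log d$.

(b) For convex $\mathcal X$, a fixed-design algorithm with $\Lambda_T\le Cd\log\log d$.

(c) For finite $\mathcal X$, a fixed-design algorithm with $\Lambda_T\le Cd\log\log|\mathcal X|$.

## 5 Conclusion and Future Work

For noiseless rewards and convex arm sets, the baseline exploration cost $d\log d$ can be asymptotically halved by deterministic algorithms, reduced to order $d\log\log d$ by randomized fixed designs, and reduced to order $d$ by adaptive randomized algorithms. Each of these is the limit for its class.

Three questions remain open here.

- For non-convex arm sets and adaptive algorithms, our bounds leave a gap between $d$ and $d\min\{\log d,\log\log|\mathcal X|\}$.
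- Our upper bounds assume exact rewards. We have not determined how much noise Theorem 3 tolerates.
- Lemma 8 uses a minimax argument, and we do not know an efficient algorithm with the same guarantee.

## A Proof of Lemma 3

Draw the $v_i$ independently and uniformly from the sphere. They are almost surely in general position. By concentration on the sphere, there is $c_0>0$ such that for fixed $|y|\le1$ and a fixed projection $P$, each of the events
$$|\langle y,v_j\rangle|>\tau/2,\qquad|\langle v_j,Pv_j\rangle-\operatorname{tr}P/m|>\tau/2\tag{4}$$
has probability at most $2e^{-c_0m\tau^2}$. The assumption on $\tau$ ensures $2N^2\le e^{c_0m\tau^2/2}$.

A union bound shows that (a) fails with probability at most $\frac14$. The same holds for (b), by the standard norm bound for matrices with independent isotropic sub-Gaussian rows [Ver18, Theorem 4.6.1].

For (c), take a $\tau/2$-net of the orthogonal projections in operator norm. It can be chosen to consist of at most $(5/\tau)^{m^2}$ projections. Put $n=\lceil4m\log(5/\tau)/(c_0\tau^2)\rceil$.

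Suppose that some $P$ has at least $2n$ indices that are not good. Each such index $j$ has a witness $i$ for the violated inequality, where possibly $i=j$. Greedily choose pairs $(j_1,i_1),\dots,(j_n,i_n)$ so that $j_k$ appears in no earlier pair. The nearest net element has the same rank as $P$, because their distance is less than $1$. It therefore violates the same $n$ inequalities with $\tau/2$ in place of $\tau$.

Fix a net element and such a list of pairs. Expose the vectors pair by pair, with $v_{j_k}$ last in its pair. Each $v_{j_k}$ is independent of everything exposed before it. By (4), all $n$ violations occur with probability at most $(2e^{-c_0m\tau^2})^n$. Hence (c) fails with probability at most
$$(5/\tau)^{m^2}\big(2N^2e^{-c_0m\tau^2}\big)^n\le(5/\tau)^{-m^2}\le\tfrac15.$$
The three failure probabilities sum to less than $1$. ∎

## B Proof of Theorem 4

For (a) and (b), choose affine coordinates in which $\mathcal X$ is an isotropic body $K\subset\mathbb R^n$, where $n\in\{d-1,d\}$. The reward at $y\in K$ has the form $\beta+\langle y,\vartheta\rangle$. Non-negativity says that $\vartheta\in-\beta K^\circ$, and Lemma 2(a) gives $\beta\ge\mu^*/(d+2)$.

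Write $\|v\|_*=\max_{y\in K}|\langle y,v\rangle|$, so that $\|\vartheta\|_*\le\mu^*$. An arm that is optimal for an estimate $\hat\vartheta$ has reward at least $\mu^*-2\|\hat\vartheta-\vartheta\|_*$.

Let $G$ be a $t\times n$ standard Gaussian matrix. Pull $0$, and then pull the rows of $G$ rescaled to lie in $K/2$. This reveals $\beta$ and $G\vartheta$, and each pull earns at least $\beta/2$. Let $\vartheta_1$ minimize $\|\cdot\|_*$ among the points of $-\beta K^\circ$ with $G\vartheta_1=G\vartheta$. By Lemma 2, the error $r=\vartheta-\vartheta_1$ satisfies
$$\|r\|_*\le2\mu^*,\qquad\mathbb E|r|\le C\beta\log d/\sqrt t.\tag{5}$$

**(a)** Take $t=\lceil d/\log d\rceil$, and fix one $G$ for which the supremum in Lemma 2(c) is at most its mean. Then, on every instance,
$$\|r\|_*\le(n+1)|r|\le C\beta\sqrt d\log^{3/2}d.$$
So either $0$ or the optimal arm for $\vartheta_1$ has share at least $c/(\sqrt d\log^{3/2}d)$. Their midpoint $a$ has at least half that share.

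Pull $a$, and then the midpoints of $a$ with the $d$ arms of a basis. This determines $\theta^*$, after which we pull an optimal arm. Hence
$$\Lambda_T\le(t+1)\log(2d+4)+(d+1)\log\big(C\sqrt d\log^{3/2}d\big),$$
which proves (a).

**(b)** Also measure $G'\vartheta$ for an independent copy $G'$ of $G$. Apply the usual debiasing step $\vartheta_2=\vartheta_1+G'^\top G'r/t$, which can be computed from the observations.

Given $r\ne0$, we have $G'^\top G'r=\chi^2r+\chi|r|g^\perp$. Here $\chi^2$ is chi-squared with $t$ degrees of freedom, and $g^\perp$ is an independent standard Gaussian vector in $r^\perp$. Jensen's inequality gives $\mathbb E\|g^\perp\|_*\le2w(K)$. Using (5),
$$\mathbb E\|\vartheta_2-\vartheta\|_*\le\frac{3\mu^*}{\sqrt t}+\frac{C\beta d\log^3d}t.$$
If both terms are at most $\mu^*/8$, the optimal arm for $\vartheta_2$ has expected share at least $\frac12$. Otherwise $\beta\ge c\mu^*t/(d\log^3d)$. When the first term is the large one, this holds because $t<576$ and $\beta\ge\mu^*/(d+2)$.

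Return that arm or $0$ with equal probability. Lemma 9 applies with $\gamma=c/\log^3d$.

**(c)** Take $x_1,\dots,x_{2d}$ and $V$ from Lemma 1(b), and let $F$ be the largest reward among these arms. Pull $t\le d$ of them, $Z_1,\dots,Z_t$, drawn independently and uniformly. Estimate the reward of each $z\in\mathcal X$ by
$$\hat f(z)=\frac1t\sum_{i=1}^t2d\,(z^\top V^{-1}Z_i)\,\langle Z_i,\theta^*\rangle.$$
Each summand is unbiased, is bounded in absolute value by $2dF$, and has second moment at most $2dF^2$. Bernstein's inequality and a union bound give
$$\mathbb E\max_{z\in\mathcal X}|\hat f(z)-\langle z,\theta^*\rangle|\le CFd\log|\mathcal X|/t.$$
If the right side is at most $\mu^*/4$, the maximizer of $\hat f$ has expected share at least $\frac12$. Otherwise $F\ge c\mu^*t/(d\log|\mathcal X|)$. In that case the best sampled arm has expected reward at least
$$F\Big(1-\big(1-\tfrac1{2d}\big)^t\Big)\ge\frac{Ft}{4d}.$$
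Return each of these two arms with probability $\frac12$. Lemma 9 applies with $\gamma=c/\log|\mathcal X|$. ∎
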